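# Optimal representation of irrelevance relations by graphs with hidden vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paz, Geva and Studený introduced annotated graphs and asked whether they can represent all irrelevance relations, and whether two of them can be combined. We study these questions for graphs with hidden vertices and determine how large the graphs have to be.

The main result concerns two directed acyclic graphs (a special case of two regular annotated graphs) combined by probabilistic implication. All variables are finite-valued, their state spaces are not bounded, and zero probabilities are allowed. Every relation induced by a distribution on $n$ attributes is represented by such a pair. The least number of vertices and arrows needed is $\Theta(n+c/\log(c+2))$, where $c$ is the Kolmogorov complexity of the relation.

For a single annotated graph, read by the membership algorithm, the answer depends on regularity. Regular annotated graphs cannot represent every graphoid, even with hidden vertices. If regularity is weakened to acyclicity of dominance, then every graphoid is represented with hidden vertices, and the least size is polynomially related to $n$ plus the circuit complexity of the graphoid.

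**Keywords:** irrelevance relation, graphoid, annotated graph, Bayesian network, hidden vertex, Kolmogorov complexity

## 1. Introduction

### 1.1. Motivation

An irrelevance relation over $n$ attributes may contain exponentially many statements, while a graph on these attributes is a small object. The theory of graphical representation tries to exploit this difference. Its classical models are small, but they miss even some relations on three attributes.

Paz, Geva and Studený [12] enlarged the classical models to annotated graphs. They left open whether every irrelevance relation can be represented in this way, and they asked about combining two annotated graphs. No scheme can give a small representation to every relation, because there are doubly exponentially many probabilistic relations [14]. The most that can be hoped for is a scheme which represents every relation, and which does so concisely whenever any concise description exists.

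We show that a very simple scheme has this property. Take two directed acyclic graphs whose vertices are the given attributes and some hidden ones. Collect the statements about the given attributes which hold in every finite-valued distribution obeying both graphs. Every probabilistic relation arises in this way. Moreover, up to a constant factor, the least size of the pair is determined by $n$ and by the length of the shortest program which prints the relation. The running time of that program plays no role.

There is no general algorithm for reading statements from such a pair [9]. We therefore also consider a single annotated graph, read by the polynomial membership algorithm of [12]. With hidden vertices and a weakened regularity condition, these graphs represent every graphoid. Up to a polynomial, they are as concise as any scheme with a polynomial membership test.

### 1.2. Organization

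Section 2 recalls the models and the related work. The results are stated in Section 3. Section 4 derives the main theorem from a construction theorem and treats single annotated graphs. Section 5 develops the probabilistic tool on which the construction rests. A discussion follows in Section 6. The construction itself is the longest part and is given in Section 7.

## 2. Background

### 2.1. Irrelevance Relations

Let $V=\{1,\dots,n\}$ be a set of attributes. Juxtaposition denotes union. A *triplet* $(X,Z,Y)$ consists of three disjoint subsets of $V$. Its *code* is the word of $3n$ bits formed by their characteristic vectors.

All random variables take finitely many values, and a *value* always means a value of positive probability. A triplet $(X,Z,Y)$ is *valid* in a distribution if $X$ and $Y$ are conditionally independent given $Z$. The set of all triplets valid in a distribution is called a *probabilistic relation*.

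A *graphoid* is a set of triplets which contains the trivial ones (those with $X$ or $Y$ empty) and is closed under Symmetry, Decomposition, Weak Union, Contraction and Intersection [12, Section 2.1]. For a graphoid $I$ and $S\subseteq V$, let $G_S$ be the undirected graph on $S$ in which $u,v$ are adjacent if $(u,S\setminus uv,v)\notin I$. Symmetry, Weak Union and Intersection give the following well-known fact.

**Claim 2.1.** $(X,Z,Y)\in I$ if and only if $Z$ separates $X$ from $Y$ in $G_{XYZ}$.

### 2.2. Directed Acyclic Graphs

A distribution is *Markov* for a directed acyclic graph (DAG) if every vertex is independent of its non-descendants given its parents. The triplets valid in all such distributions are exactly those given by d-separation [11].

### 2.3. Annotated Graphs

An *annotated graph* $(G,K)$ is an undirected graph $G$ with a set $K$ of *elements*. An element $k$ consists of two disjoint sets of vertices, its *domain* $D(k)$ and its *range* $R(k)$. The domain has two vertices or is empty, and in the latter case $k$ is *degraded*. An edge is *durable* if it is not the domain of an element.

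An element $k$ *dominates* $l$ if $D(k)\cap R(l)\ne\emptyset$. A *scenario* is an ordering of $K$ in which every element precedes those it dominates. We call $(G,K)$ *acyclic* if a scenario exists.

To test $(X,Z,Y)$, the *membership algorithm* takes a scenario and deletes the elements whose ranges meet $XYZ$. While elements remain, it *processes* the range $S$ of the first one in three steps.

1. *Degradation.* An element $k$ is degraded if the two vertices of $D(k)$ are joined by a path with non-empty interior contained in $S\setminus R(k)$.
2. *Restriction.* Vertices outside $S$ which are joined by a path with interior in $S$ are made adjacent. Then $S$ is removed from the graph and from all ranges.
3. *Reduction.* Every element with empty range is discarded, together with the edge on its domain, if there is one.

The answer is "yes" if $Z$ separates $X$ from $Y$ in the final graph.

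The theory in [12] is developed for *regular* annotated graphs [12, Definition 4.1], which cover the DAG models. There the deleted elements are also required to come last in the scenario, which for regular graphs has no effect on the answer. We use only the following properties of a regular annotated graph.

- **(P1)** It is acyclic, $R(k)\subset R(l)$ whenever $k$ dominates $l$, and the answer does not depend on the scenario [12, Lemma 4.1, Theorem 4.1].
- **(P2)** Processing the range of an undominated element preserves regularity. Removing a degraded element preserves regularity and all answers [12, Consequences 4.1, 4.2].
- **(P3)** For $k\in K$, $u\in R(k)$ and $v\in D(k)$ there is a path of durable edges from $u$ to $v$ which every range meets in an initial segment, possibly empty [12, (R1*) in the proof of Lemma 4.6].

### 2.4. Related Work

Hidden vertices in a single DAG are considered by de Waal [1] and by Geiger, Paz and Pearl [3]. The latter show that the resulting relation may need exponentially many generating statements on the visible attributes.

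Probabilistic implication is undecidable, as proved by Li [8] and by Kühne and Yashfe [5]. The work closest to ours is Li's theorem [9] that it stays undecidable when the premises are two DAGs. These reductions construct particular hard instances. Here we have to represent an arbitrary given relation, admit every distribution in which it is valid, and control the size. The main theorem is similar in spirit to Higman's embedding theorem for groups [4].

We borrow several devices. Lemma 5.1 is an explicit rational instance of conditional independence of finite order, due to Romashchenko [13] and developed by K. and Y. Makarychev [10]. Lemma 7.2 adapts the torus and the switching circuits of Li [7], where some alphabets have prescribed sizes. The entropy chain in Lemma 7.3 and the sufficient statistics in Lemma 7.4 follow ideas of [9]. Lemmas 5.2 and 5.3 allow us to do without the prescribed sizes of [7], and without the universal quantifiers by which such sizes are defined in [6].

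## 3. Representation with Hidden Vertices

### 3.1. Definitions and Notation

Let $W\supseteq V$ be finite. The vertices in $W\setminus V$ are called *hidden*.

**Definition 3.1.** Let $D_1,D_2$ be DAGs over $W$. A *margin* of this pair is the marginal on $V$ of a distribution which is Markov for both. The pair *represents* the set of triplets over $V$ which are valid in all its margins. Its *size* is $|W|$ plus the total number of arrows.

**Definition 3.2.** An acyclic annotated graph over $W$ *represents* a set $I$ of triplets over $V$ if, for every scenario, $I$ consists of the triplets over $V$ which receive the answer "yes". Its *size* is the number of vertices and edges plus $\sum_{k\in K}(1+|R(k)|)$.

Let $c(I)$ be the Kolmogorov complexity of $I$, that is, the length of a shortest binary program which makes a fixed optimal universal machine print $I$. Let $b(I)$ be the size of a smallest Boolean circuit which decides from the code of a triplet whether it belongs to $I$.

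### 3.2. Pairs of Graphs

Our main result is the following.

**Theorem 3.1.** *Every probabilistic relation $I$ over $n$ attributes is represented by a pair of DAGs with hidden vertices. The least size of such a pair is*
$$\Theta\Big(n+\frac{c(I)}{\log (c(I)+2)}\Big),$$
*with constants independent of $n$ and $I$. The upper bound is attained by a pair whose margins are exactly the distributions in which all triplets of $I$ are valid.*

It is derived from an explicit construction. Fix a deterministic Turing machine $\mathcal M$, and let $a=(a_1,\dots,a_s)$ be integers with $s\ge1$ and $0\le a_k<s$. Call a word $t\in\{0,1\}^{3n}$ *retained* if $\mathcal M$ does not halt on the input
$$t\ \bullet^{a_1}\#\ \bullet^{a_2}\#\cdots\bullet^{a_s}\# .$$

**Theorem 3.2.** *Suppose that every retained word is the code of a triplet. Then there is a pair of DAGs of size $O(n+s)$ whose margins are exactly the distributions in which all retained triplets are valid. The constant depends only on $\mathcal M$, and the pair can be computed from $n$ and $a$ in time polynomial in $n+s$.*

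### 3.3. A Single Annotated Graph

**Theorem 3.3.** *If a regular annotated graph represents $(x,\emptyset,y)$ and $(x,\emptyset,z)$, for distinct vertices $x,y,z$, then it represents $(x,\emptyset,yz)$.*

**Theorem 3.4.** *Every graphoid $I$ over $n$ attributes is represented by an acyclic annotated graph with hidden vertices, of size $O(n^2(n+b(I)))$. Conversely, $n+b(I)$ is bounded by a polynomial in the size of any acyclic annotated graph representing $I$.*

### 3.4. Example

For $2\le k<n$ let $I_k$ consist of the trivial triplets and the triplets with $|XYZ|\le k$. It says that any $k$ attributes are independent, and it is a graphoid.

The *parity distribution* on $S\subseteq V$ assigns to $S$ random bits with even sum and makes the other attributes constant. It violates $(X,Z,Y)$ exactly when $S\subseteq XYZ$ and $S$ meets both $X$ and $Y$. Hence $I_k$ is probabilistic: it is induced by the independent product of the parity distributions on all sets of size $k+1$.

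The parity distributions on sets of size $k$ show that a list of triplets over $V$ equivalent to $I_k$ needs at least $\binom nk$ members. On the other hand $c(I_k)=O(\log n)$, so two DAGs of size $O(n)$ define exactly the $k$-wise independent distributions. By Theorem 3.4, $I_k$ also has an acyclic annotated graph of polynomial size. By Theorem 3.3, no regular annotated graph represents $I_2$, whatever hidden vertices it has.

## 4. Proofs

### 4.1. The Size of a Pair

**Proof of Theorem 3.1, assuming Theorem 3.2:**
Put $c=c(I)$, and let $s\ge2$ be least with $s\lfloor\log_2s\rfloor>c$. Then $s=O(1+c/\log(c+2))$. Append $10\cdots0$ to a shortest program for $I$ and cut the result into $s$ blocks of $\lfloor\log_2s\rfloor$ bits. Read the blocks as numbers $a_1,\dots,a_s<s$.

Let $\mathcal M$ be the machine which recovers the program from its input, runs it, and then halts if and only if $t$ is not the code of a printed triplet. This machine does not depend on $I$. Theorem 3.2 gives a pair of the required size with the required margins. One of these margins induces $I$, so the pair represents $I$.

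Conversely, let a pair of size $d$ represent $I$. Then $d\ge n$, and the pair is described by $O(d\log(d+1))$ bits. For fixed state spaces, the existence of a Markov distribution violating a given triplet is a first-order statement about real numbers, and so it is decidable [15]. Trying all state spaces enumerates the triplets outside $I$. Their number is at most $4^n$, and knowing it tells us when to stop. Thus $c=O(d\log(d+1))$, which gives $d=\Omega(c/\log(c+2))$. □

### 4.2. Regular Annotated Graphs

**Proof of Theorem 3.3:**
Take a counterexample $(G,K)$ with the fewest elements. By (P2) it has no degraded element.

Every range meets $xyz$. Otherwise (P1) gives an undominated element whose range avoids $xyz$. This element can be processed first in each of the three tests, and its processing commutes with the initial deletion. By (P2) we would obtain a smaller counterexample.

Consequently $(x,\emptyset,yz)$ is tested in $G$ itself, and $G$ has a path from $x$ to $y$ or $z$. Let $L$ be the set of elements whose ranges avoid $x$. Let $w$ be the first vertex of the path which is $y$ or $z$, or lies in the domain or range of an element of $L$. In a test involving $x$, the vertices before $w$ are never removed, and no reduction removes an edge at them. If $w\in\{y,z\}$, then $(x,\emptyset,w)$ is rejected, a contradiction.

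So $w\in D(l)\cup R(l)$ for some $l\in L$, and we may suppose that $y\in R(l)$. Choose $v\in D(l)$, taking $v=w$ if possible, and consider the test of $(x,\emptyset,y)$. The path from $y$ to $v$ given by (P3) meets no range which avoids $y$. It therefore survives the test. If $v=w$, then $x$ and $y$ stay connected.

Otherwise $w\in R(l)$, so $w\ne x$ and $w$ has a predecessor $w^-$. Take the path from $w$ to $v$ given by (P3). Each restriction removes an initial segment of what is left of this path, never including $v$, and joins $w^-$ to the first remaining vertex. Again $x$ and $y$ stay connected, a contradiction. □

### 4.3. Acyclic Annotated Graphs

**Proof of Theorem 3.4:**
The membership algorithm runs in polynomial time, which gives the converse statement.

For the construction, take one copy of a membership circuit for every pair $u,v\in V$. We get a circuit of size $O(n^2(n+b(I)))$ whose input is a set $S\subseteq V$. Its output for the pair $uv$ is 1 exactly when $u,v\in S$ and they are adjacent in $G_S$. We may suppose that its input wires carry the literals $v\in S$ and $v\notin S$, one wire for each. We may also suppose that its gates are AND and OR, with two inputs and one output, and COPY, with one input and two outputs.

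For every wire $e$ create two hidden vertices $p_e,q_e$, its *ends*. The wire is *on* when its ends are adjacent. For the output wire $e$ of the pair $uv$ add the edges $up_e$ and $q_ev$.

The elements are arranged in consecutive *stages*, and all elements of a stage have the same range. Besides the elements listed below, every stage has one whose domain consists of two new isolated vertices. These two vertices are added to the range of the next stage, if there is one. Every domain will meet only ranges of later stages, so the graph is acyclic. The additional elements force the stages to start in order, and processing one element of a stage finishes that stage. Hence all scenarios give the same computation. We describe it for a triplet with $XYZ=S$.

*Inputs.* For $v\in V$ let $e$ and $f$ be the wires of $v\in S$ and $v\notin S$. Add the edge $p_eq_e$ and a path $p_f-h-h'-q_f$ with new vertices $h,h'$. Use three stages:

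1. range $\{v,h\}$, with an element of domain $\{p_e,q_e\}$;
2. range $\{h'\}$;
3. range $\{h\}$, with an element of domain $\{p_f,q_f\}$.

If $v\in S$, the first stage is deleted and $e$ stays on. The second stage leaves the path $p_f-h-q_f$. The third creates the edge $p_fq_f$ and removes it again, so $f$ is off.

If $v\notin S$, the first stage turns $e$ off and leaves the path $p_f-h'-q_f$. The second stage degrades the element of domain $\{p_f,q_f\}$ and creates the edge $p_fq_f$. The third stage does not remove it, so $f$ is on.

*Gates.* After the input stages comes one stage for each gate, in topological order. A gate with input wires $e,f$ (only $e$ for COPY) gets new vertices $\lambda,\mu,\rho$ and the following edges:

- AND: $\lambda p_e,\ q_e\mu,\ \mu p_f,\ q_f\rho$;
- OR: $\lambda p_e,\ \lambda p_f,\ q_e\rho,\ q_f\rho$;
- COPY: $\lambda p_e,\ q_e\rho$.

For each output wire $g$ of the gate add $\lambda p_g$ and $\rho q_g$. The range of the stage consists of $\lambda,\mu,\rho$ and the ends of the input wires. A COPY stage has four elements whose domains pair an end of one output wire with an end of the other. They are never degraded, since these ends are never adjacent to the range of an earlier stage.

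When the stage is processed, $\lambda$ and $\rho$ are connected inside the range exactly when the gate has value 1. The only neighbours of the range are the ends of the output wires of the gate. So restriction sets these wires correctly, and reduction removes the edges between different ones.

*The final graph.* Removing a vertex $v\notin S$ only joins to one another the wire ends attached to $v$, and all those wires are off. Thus the final graph is a subdivision of $G_S$, together with pendant hidden vertices and components disjoint from $S$. Claim 2.1 completes the proof. □

## 5. Forcing a Context - Additional Proofs

A conditional independence statement speaks about all values of its condition. In this section we show that, with hidden variables, such statements can also assert that something happens for *at least one* value.

### 5.1. Systems of Statements

For tuples of random variables, possibly overlapping, $A\perp B\mid C$ denotes conditional independence. The statement $A\perp A\mid C$ says that $A$ is a function of $C$. We write it as $A\le C$ and call it a *dependency*.

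A *system* is a finite list of statements about named variables. In all our systems the number of names in one statement is bounded by an absolute constant, and the *size* of a system is the number of statements. A *solution* is a joint distribution satisfying the statements. It is *rational* if all its probabilities are rational.

When a system such as $\mathrm{Link}(A,B)$ is used inside another one, its undisplayed variables get fresh names. Extensions for several such subsystems can be combined by drawing the fresh variables conditionally independently. This preserves rationality.

**Observation 5.1.**

(i) With $O(k)$ statements one can give a name to a tuple of $k$ variables, or declare $k$ variables mutually independent. Naming needs only dependencies.

(ii) If $F\le A$, $F\le B$ and $A\perp B\mid C$, then $F\le C$.

(iii) $A\perp B\mid C$ holds if and only if one can adjoin $N$ with $N\perp BC$ and $A\le CN$. One can choose $N$ conditionally independent of all other variables given $AC$, and so that rationality is preserved.

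**Proof:**
For (i), name the initial segments of the tuple successively. For (ii), note that $F\perp F\mid C$. Part (iii) is the functional representation lemma [2]. Sufficiency is clear. For necessity take $N=(N_c)_c$, where $N_c=A$ if $C=c$, and otherwise $N_c$ is drawn independently from the distribution of $A$ given $C=c$. □

Below, $\wedge$, $\oplus$ and $\neg$ act coordinatewise on binary vectors.

**Lemma 5.1.** *There is a fixed system $\mathrm{Link}(A,B)$ with the following properties.*

(a) *In every solution, every common function of $A$ and $B$ is constant.*

(b) *If $R,J$ are independent and uniform on $\{0,1\}^N$, then $A=R$, $B=(J,R\wedge J)$ extends to a rational solution.*

**Proof:**
Put $A_0=A$ and $B_0=B$. The statements are
$$A_i\perp B_i\mid A_{i+1},\qquad A_i\perp B_i\mid B_{i+1}\qquad(0\le i<24),\qquad A_{24}\perp B_{24}.$$
Repeated use of Observation 5.1(ii) gives (a).

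For (b) it is enough to treat $N=1$ and take independent products. Write $J=a\wedge b$, where $a,b,R$ are independent bits with $P(a=1)=2/3$ and $P(b=1)=3/4$. Put $A_1=(a,R\wedge a)$ and $B_1=(b,R\wedge b)$. Given either of them, one of $A_0,B_0$ is constant. So the statements for $i=0$ hold.

Let $\delta_m=2(m-1)/m^2$. Since $\delta_{24}<1/12=P(a=b=0)$, there is a bit $e$ with $P(e=1)=\delta_{24}$ which equals 1 only when $a=b=0$. Take $(a,b,e)$ independent of $R$, and put $A_2=R$, $B_2=R\oplus e$. Each of these is independent of $(a,b)$ and can replace $R$ in the formulas for $A_1,B_1$. So the statements for $i=1$ hold.

Suppose that $A_i,B_i$ are fair bits which differ with probability $\delta_m$, where $m\ge3$. Represent them as $(C\oplus a,C\oplus b)$, with new independent bits $C,a,b$ such that $C$ is fair and $P(a=1)=P(b=1)=1/m$. Let $e=1$ whenever $(a,b)\ne(0,0)$, and with probability $1/(m-1)^2$ otherwise. Then $(a\oplus e,b\oplus e)$ has the distribution of $(a,b)$, and $P(e=1)=2/m\ge\delta_{m-1}$.

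Multiply $e$ by an independent bit so that $P(e=1)=\delta_{m-1}$. The equality of distributions is preserved. Hence $A_{i+1}=C$ and $B_{i+1}=C\oplus e$ satisfy the statements for $i$. We end with fair bits $A_{24},B_{24}$ which differ with probability $\delta_2=1/2$, and these are independent. □

### 5.2. Complete Erasure

The vector $R\wedge J$ is completely erased when $J=0$. This event has probability $2^{-N}$. The next lemma shows that one fixed system can nevertheless force the existence of such an event.

**Lemma 5.2.** *There is a fixed system $\mathrm{Erase}(Y,J)$ with the following properties.*

(a) *In every solution, $Y$ is constant given some value of $J$.*

(b) *If $R,J$ are independent and uniform on $\{0,1\}^N$, then $(R\wedge J,J)$ extends to a rational solution.*

**Proof:**
For $\varepsilon\in\{0,1\}^3$ put
$$\phi_1=\varepsilon_1,\quad \phi_2=\varepsilon_2,\quad \phi_3=\varepsilon_3,\quad \phi_4=\varepsilon_3\oplus\varepsilon_1\varepsilon_2,\quad \phi_5=\varepsilon_1\oplus\varepsilon_3 .$$
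The variables are $R$, eight variables $R_\varepsilon$, and $J_i,Y_i,Y_i'$ for $1\le i\le5$, where $Y_1=Y$ and $J_1=J$. Write $\mathbf J=(J_1,\dots,J_5)$. The statements are as follows.

- **(E1)** $R\perp\mathbf J$, $\ J_1\perp J_2$, $\ J_4\perp J_1J_2$, $\ J_5\perp J_3$.
- **(E2)** Given $\mathbf J$, the $R_\varepsilon$ are mutually independent, and their tuple and $R$ determine each other.
- **(E3)** $Y_iY_i'\le RJ_i$. Given $\mathbf J$, the variable $Y_i$ and the tuple $(R_\varepsilon:\phi_i(\varepsilon)=1)$ determine each other, and so do $Y'_i$ and $(R_\varepsilon:\phi_i(\varepsilon)=0)$.
- **(E4)** $\mathrm{Link}(R,J_2Y_2)$ and $\mathrm{Link}(R,J_2Y_2')$.

For (b), take $R,J_1,J_2,J_3$ independent and uniform. Put $J_4=J_3\oplus(J_1\wedge J_2)$, $J_5=J_1\oplus J_3$, $Y_i=R\wedge J_i$ and $Y_i'=R\wedge\neg J_i$. Let $R_\varepsilon$ keep the coordinates of $R$ at which $(J_1,J_2,J_3)$ equals $\varepsilon$. Then (E1)–(E3) hold, and Lemma 5.1 gives (E4).

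For (a), let $\mathcal R$ be the set of values of $R$. By (E1) and (E2), each value of $\mathbf J$ identifies $\mathcal R$ with a product of eight sets. By (E3), each value $j_i$ of $J_i$ identifies $\mathcal R$ with a product of two sets, through $(Y_i,Y_i')$. Let $\sigma_i(j_i)$ be the involution of $\mathcal R\times\mathcal R$ which exchanges the $Y_i$-components of two points and keeps their $Y_i'$-components. For any value of $\mathbf J$ containing $j_i$, it exchanges exactly the factors with $\phi_i=1$.

Let $\tau(j_1,j_2)$ exchange the factors with $\varepsilon_1=\varepsilon_2=1$. It depends only on $j_1,j_2$, because its result has the $Y_1$-components produced by $\sigma_2(j_2)$ and the original $Y_1'$-components. For every value of $\mathbf J$ all these involutions commute, and
$$\sigma_4(j_4)=\sigma_3(j_3)\,\tau(j_1,j_2),\qquad \sigma_5(j_5)=\sigma_1(j_1)\,\sigma_3(j_3). \tag{1}$$

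Choose $j_1$ for which $Y_1$ takes the fewest values. Let $\mathcal R=F\times G$ be its decomposition, with $F$ the set of values of $Y_1$ given $j_1$, and put $\sigma=\sigma_1(j_1)$. We claim that $\tau(j_1,j_2)$ does not depend on $j_2$.

Let $\tau,\tau'$ correspond to two values $j_2,j_2'$. By (E1), any fixed value $j_4$ occurs both with $(j_1,j_2)$ and with $(j_1,j_2')$, say together with $j_3$ and $j_3'$ respectively. By (1),
$$\sigma_3(j_3)\,\sigma_3(j_3')=\tau\,\sigma_4(j_4)\,\sigma_4(j_4)\,\tau'=\tau\tau' .$$
Let $j_5$ occur with $(j_1,j_3)$. Since $J_5\perp J_3$, it also occurs with $(j_1',j_3')$ for some $j_1'$. By (1) again,
$$\sigma':=\sigma_1(j_1')=\sigma\,\sigma_3(j_3)\,\sigma_3(j_3')=\sigma\tau\tau' . \tag{2}$$
Each of $\sigma,\tau,\tau'$ fixes the two $G$-components and permutes the pair of $F$-components in a way which does not depend on the $G$-components. By (2), the same holds for $\sigma'$.

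Let $\mathcal R=F'\times G'$ be the decomposition for $j_1'$. Two points $x,y$ have the same $G'$-component exactly when $\sigma'(x,y)=(y,x)$. In that case they have the same $G$-component. So every $G'$-class, which has $|F'|$ points, lies in a $G$-class, which has $|F|$ points. By the choice of $j_1$ the classes coincide. Therefore $\sigma'$ exchanges any two points with the same $G$-component, and its action on the $F$-components is the exchange. Thus $\sigma'=\sigma$, and (2) gives $\tau=\tau'$, as claimed.

Two points agree in the factors with $\varepsilon_1=\varepsilon_2=1$ exactly when $\tau(x,y)=(x,y)$. By the claim, this is a single equivalence relation on $\mathcal R$, the same for all $j_2$. The class of $R$ in this relation is a function of $R$ and also a function of $J_2Y_2$. By (E4) it is constant, so $\tau$ is the identity.

The same argument applies to $\sigma\tau$, which exchanges the factors with $\varepsilon_1=1$, $\varepsilon_2=0$, with $Y_2'$ in place of $Y_2$. Hence $\sigma$ is the identity, which means that $|F|=1$. □

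### 5.3. Constancy in Some Context

**Lemma 5.3.** *There is a fixed system $\mathrm{Const}(Y,J)$ such that a pair $(Y,J)$ extends to a solution if and only if $Y$ is constant given some value of $J$. For a rational pair the extension can be chosen rational.*

**Proof:**
The statements are
$$\mathrm{Erase}(Y^*,J^*),\qquad Q\perp YJ^*,\qquad Y\le QY^*J^*,\qquad Y\perp J^*\mid J .$$

In a solution, $Y^*$ is constant given some value $j^*$. Given $j^*$, the variable $Y$ is both a function of $Q$ and independent of $Q$, so it is constant. By the last statement, $Y$ is constant given any value of $J$ which occurs with $j^*$.

Conversely, let $Y$ be constant given $J=j_0$. Write $Y$ in $d\ge1$ bits and repeat each bit $k$ times, obtaining a vector $\hat Y$ of length $N=dk$. Call a vector in $\{0,1\}^N$ *bad* if it vanishes on all $k$ positions of some bit. Choose $k$ so that $d2^{-k}\le P(J=j_0)$.

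We can then adjoin a uniform vector $J^*$, independent of $Y$ given $J$, which is bad only when $J=j_0$. This can be done with rational probabilities if the pair is rational. Take $R$ uniform and independent of all these variables, and put $Y^*=R\wedge J^*$ and $Q=R\oplus\hat Y$.

If $J^*$ is not bad, then $(Q\wedge J^*)\oplus Y^*=\hat Y\wedge J^*$ determines $Y$. If it is bad, then $J=j_0$ and $Y$ is known. Lemma 5.2(b) supplies the remaining variables. □

## 6. Discussion

### 6.1. Comparison of the Modes of Representation

Every DAG model is the model of a regular annotated graph [12, Section 6.1]. By Theorem 3.3, neither one regular annotated graph nor one DAG represents the relation $I_2$ of Section 3.4, even with hidden vertices. By Theorem 3.1, two of them represent every probabilistic relation. Thus the number two in that theorem cannot be lowered. Our combination is probabilistic implication. The third open problem of [12] asks about combination by the graphoid axioms, which we do not treat.

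Theorem 3.1 also bounds what other languages can gain. If a computable decoder recovers a probabilistic relation from a description of $\ell\ge2$ bits, then a pair of size $O(n+\ell/\log\ell)$ represents it. In particular, every computable sequence of probabilistic relations, one for each $n$, has pairs of size $O(n)$. Theorem 3.2, applied to a universal machine and a single triplet, gives another proof of the undecidability theorem of [9].

Theorem 3.4 is the corresponding statement for representations which can be read efficiently. A family of graphoids has acyclic annotated graphs of polynomial size, with hidden vertices, exactly when it has membership circuits of polynomial size.

These results measure the size of graphs. The distributions constructed below have zeros and very large hidden state spaces, and they are not proposed as economical statistical models.

### 6.2. Open Problems

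1. Does Theorem 3.1 remain true when all distributions, including those of the hidden variables, are required to be strictly positive?
2. Can the annotated graph of Theorem 3.4 be chosen so that its answers form a graphoid on all its vertices, including the hidden ones?
3. Which graphoids are represented by regular annotated graphs with hidden vertices?

## 7. Proof of Theorem 3.2

We express the computation of $\mathcal M$ by Horn rules, and the rules by a system of statements. We then attach the visible variables and convert the result into two DAGs. Put $m=3n$.

### 7.1. Horn Rules on a Grid

A *program* has finitely many *symbols* and rules of two kinds. A *local rule* says that if $P_1,\dots,P_r$ hold at a point of $\mathbb Z^2$, then $P$ holds there; here $r\le4$. A *shift rule* says that if $P$ holds at $z$, then $P'$ holds at $z+e$, where $e$ is one of $(\pm1,0),(0,\pm1)$. A *model* assigns a subset of $\mathbb Z^2$ to every symbol so that all rules hold.

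The *input symbols* Row, Col and $\mathrm{Bit}_{k,b}$, for $1\le k\le m$ and $b\in\{0,1\}$, never occur as conclusions. A *$t$-model* is a model with $\mathrm{Row}\supseteq\{0\}\times\mathbb Z$, $\mathrm{Col}\supseteq\mathbb Z\times\{0\}$ and $\mathrm{Bit}_{k,t_k}=\mathbb Z^2$ for all $k$. A model has *period* $q$ if it is invariant under translation by $q\mathbb Z^2$.

**Lemma 7.1.** *There is a program with $O(n+s)$ rules and a symbol* Loop *such that the following hold for every $t\in\{0,1\}^m$.*

(a) *If $t$ is retained, then* Loop *is non-empty in every periodic $t$-model.*

(b) *For all large $q$ there is a $t$-model of period $q$ with $\mathrm{Row}=q\mathbb Z\times\mathbb Z$, $\mathrm{Col}=\mathbb Z\times q\mathbb Z$ and all $\mathrm{Bit}_{k,1-t_k}$ empty, in which* Loop *is empty if $t$ is not retained.*

**Proof:**
Suppose that $\mathcal M$ has one two-way tape, its input occupies cells $1,\dots,\ell$, and its head starts on the blank cell 0. The point $(i,j)$ stands for cell $j$ at time $i$. There is a symbol for every possible *content* of a cell, that is, for every letter with or without a state. "Next" means one cell to the right. The rules are as follows.

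1. Row and Col together give $\mathrm{Pos}_0$ and the initial content of cell 0. They give Left one cell to the left.
2. $\mathrm{Pos}_{k-1}$ gives $\mathrm{Pos}_k$ next. $\mathrm{Pos}_k$ and $\mathrm{Bit}_{k,b}$ give the letter $b$. $\mathrm{Pos}_m$ gives $B_1$ and $A_{a_1}$ next.
3. For $1\le r<s$, the symbol $A_r$ gives the letter $\bullet$, and gives $A_{r-1}$ next. $A_0$ gives the letter $\#$.
4. $B_k$ and $\bullet$ give $B_k$ next. $B_k$ and $\#$ give $B_{k+1}$ and $A_{a_{k+1}}$ next if $k<s$, and give Right next if $k=s$.
5. Left gives blanks in its own cell and one cell to the left. Right does so symmetrically.
6. A content with a non-halting state gives Run. Run spreads to both horizontal neighbours.
7. Run at $(i,j)$ and the contents at $(i,j-1),(i,j),(i,j+1)$ give the content at $(i+1,j)$ prescribed by $\mathcal M$.
8. Run and Left at $(i,j)$ give Left at $(i+1,j-1)$. Run and Right give Right at $(i+1,j+1)$.
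9. Run at $(i-1,j)$ and Row at $(i,j)$ give Loop at $(i,j)$.

Each rule reduces to a bounded number of local and shift rules, with auxiliary symbols for shifted copies.

By induction on $i$, row $i$ of the least $t$-model contains exactly the $i$-th configuration, in cells $-i-2,\dots,\ell+i+2$, for as long as the computation lasts. If $t$ is retained, then Run fills every row $i\ge0$. In a $t$-model of period $q$, Row holds in row $q$, and rule 9 gives Loop. This proves (a).

If $t$ is retained, (b) is obtained by making all non-input symbols hold everywhere. Otherwise let $\mathcal M$ halt at time $h$. In the least $t$-model, Run fills exactly the rows $0,\dots,h-1$, and the other non-input symbols of rules 1–9 occur only in a bounded region. For large $q$, the union of the translates of this model by $q\mathbb Z^2$ is therefore a model, and Loop is empty in it. □

### 7.2. From Rules to Statements

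**Lemma 7.2.** *There is a system $\Gamma$ of size $O(n+s)$, with distinguished variables $J$, $S_{\rm Loop}$ and $S_{k,b}$, which has the following properties.*

(a) *In every solution and for every retained $t$, there is a value of $J$ given which $S_{\rm Loop}$ and all $S_{k,t_k}$ are constant.*

(b) *For every $d$ there is a rational solution with additional variables $\kappa$ and $T$ as follows. The variable $\kappa$ is uniform on $\mathbb Z_d$ and independent of $J$, and $T\in\{0,1\}^m$ is a function of $J$. Further, $S_{k,b}=\kappa$ whenever $T_k\ne b$, and $S_{\rm Loop}=\kappa$ whenever $T$ is not retained.*

**Proof:**
Take variables $T_1,\dots,T_m$ and two triples $(E_\alpha,U_\alpha,U'_\alpha)$, $\alpha=1,2$. Declare these $m+2$ objects mutually independent, and require $E_\alpha\perp U_\alpha$ and $E_\alpha\perp U'_\alpha$. Let $T$ name $(T_1,\dots,T_m)$ and let $J$ name the tuple of all these variables.

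A *signal with scope $\Delta$*, where $\Delta$ is part of $J$, is a variable $S$ with the statement $S\perp J\mid\Delta$. The signal is *on* at a value of $J$ if it is constant given this value. Whether it is on depends only on the value of $\Delta$. A dependency $S\le JS_1\cdots S_r$ forces $S$ to be on wherever $S_1,\dots,S_r$ are on.

The symbols Row, Col and $\mathrm{Bit}_{k,b}$ get signals $S_{\rm Row}$, $S_{\rm Col}$ and $S_{k,b}$ with scopes $U_1$, $U_2$ and $T_k$. There are also signals $S^+_\alpha,S^-_\alpha$ with scope $E_\alpha$. For each of these signals $S$, with scope $\Delta$, include $\mathrm{Const}(S,\Delta)$. Every other symbol $P$ gets a signal $S_P$ with scope $U_1U_2T$.

A local rule is expressed by $S_P\le JS_{P_1}\cdots S_{P_r}$. A shift rule from $P$ to $P'$ in direction $(1,0)$ gets a new signal $S$ with scope $U_1'U_2T$, and the dependencies
$$S\le J\,S_P\,S_1^+,\qquad S_{P'}\le J\,S\,S_1^- . \tag{3}$$
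For direction $(-1,0)$ interchange the signs. The other two directions use the second triple in the same way.

*Proof of (a).* By Lemma 5.3, choose values $e^+,e^-$ of $E_1$ at which $S_1^+,S_1^-$ respectively are on, and a value $u_0$ of $U_1$ at which $S_{\rm Row}$ is on. Consider the Markov chain which passes from $U_1$ to $U_1'$ by their distribution given $e^+$, and returns to $U_1$ by their distribution given $e^-$. Since $E_1$ is independent of each of $U_1,U_1'$, the distribution of $U_1$ is stationary for this chain. It is positive on all states, so every state is recurrent.

Hence there are periodic sequences $(u_i),(u_i')$, $i\in\mathbb Z$, passing through $u_0$, such that all the triples
$$(e^+,u_i,u_i')\quad\text{and}\quad(e^-,u_{i+1},u_i') \tag{4}$$
are values of $(E_1,U_1,U_1')$. In the same way we get a periodic sequence $(w_j)$ of values of $U_2$, with $S_{\rm Col}$ on at $w_0$. By Lemma 5.3 and independence, there is a value $\theta$ of $T$ at which all $S_{k,t_k}$ are on.

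Let $P$ hold at $(i,j)$ if $S_P$ is on at $(U_1,U_2,T)=(u_i,w_j,\theta)$. By independence, any values of $T$ and of the two triples occur together. So the local rules hold, and (3), applied at the triples (4), gives the shift rules. We have obtained a periodic $t$-model. By Lemma 7.1(a), $S_{\rm Loop}$ is on at some value of $J$ with $T=\theta$.

*Proof of (b).* Choose one $q$ which serves all $t$ in Lemma 7.1(b). Let the $T_k$ and $E_\alpha$ be fair bits, let $U_\alpha$ be uniform on $\mathbb Z_q$, and let $\kappa$ be uniform on $\mathbb Z_d$, all independent. Put $U'_\alpha=U_\alpha+E_\alpha$.

Every signal equals a fixed symbol $*$ when its condition holds, and equals $\kappa$ otherwise. The conditions are as follows.

- For the signal of a symbol $P$: $P$ holds at $(U_1,U_2)$ in the model chosen for $T$.
- For $S^+_\alpha$ and $S^-_\alpha$: $E_\alpha=1$ and $E_\alpha=0$ respectively.
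- For $S$ in (3): $P$ holds at $(U_1'-1,U_2)$ in that model. For direction $(-1,0)$ use $(U_1',U_2)$, and similarly in the second coordinate.

The scope statements hold because $\kappa\perp J$. In each dependency expressing a rule, if the condition on the left fails, then some condition on the right fails, and the corresponding signal reveals $\kappa$. Lemma 5.3 extends this distribution to the subsystems Const. □

### 7.3. Attaching the Visible Variables

A *normal system* consists of dependencies and two lists of variables. The variables in each list are declared mutually independent. The lengths of the lists are counted in the size.

**Lemma 7.3.** *There is a normal system of size $O(n+s)$, containing variables $\xi_v$ for $v\in V$, such that a distribution of $(\xi_v)$ extends to a solution if and only if all retained triplets are valid in it.*

**Proof:**
Let $A_i\perp B_i\mid C_i$, $1\le i\le r$, be all the statements of $\Gamma$. Denote by $S[v\in X]$, $S[v\in Y]$, $S[v\in Z]$ and $S[v\notin Z]$ the signals $S_{k,b}$ which correspond to these facts about the code of $(X,Z,Y)$.

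Introduce variables $\xi_v,\eta_v$ for $v\in V$, variables $\Omega_1,\Omega_2,\Pi,L_1,L_2$, and variables $N_i^\alpha,\Lambda_i^\alpha,M_i^\alpha$ for $1\le i\le r$ and $\alpha=1,2$. Let $\xi,\eta,\Omega$ name the tuples $(\xi_v),(\eta_v),(\Omega_1,\Omega_2)$, and write $\Lambda^\alpha_{r+1}$ for $\Omega_\alpha$. The two lists are
$$(\xi,\ \Omega_1,\ \Omega_2,\ \Pi)\qquad\text{and}\qquad(L_1,\ L_2,\ \Lambda_1^1,\ \Lambda_1^2,\ \text{all }M_i^\alpha).$$
The dependencies are:

- **(F1)** $A_i\le C_iN_i^1$, $\quad B_iC_i\le N_i^2$;
- **(F2)** $N_i^1N_i^2\le\xi\Omega$, $\quad\Omega\le\xi N_i^1N_i^2$, $\quad N_i^\alpha\le\Lambda_i^\alpha\Pi$;
- **(F3)** $\Lambda_{i+1}^\alpha\le\Lambda_i^\alpha M_i^\alpha$, $\quad\Lambda_i^\alpha\le\Lambda_{i+1}^\alpha M_i^\alpha$;
- **(F4)** $J\le\Omega$, $\quad\eta_v\le\xi_v\Omega$, $\quad\xi_v\le\eta_v\,\Omega\,S[v\in Z]$, $\quad\eta_v\le\Omega\,S[v\notin Z]$;
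- **(F5)** $\eta\le L_2\Omega$, $\quad\xi_v\le L_2\,\Omega\,S[v\in Y]$, $\quad\xi_v\le L_1\,\eta\,\Omega\,S[v\in X]\,S_{\rm Loop}$.

*Necessity.* Consider a solution, and let $H$ denote entropy. By (F2), $N_i^\alpha$ is independent of $\Pi$, so $H(N_i^\alpha)=H(N_i^\alpha\mid\Pi)\le H(\Lambda_i^\alpha)$. By (F3), $\Lambda_i^\alpha$ is a function of $\Lambda_1^\alpha,M_1^\alpha,\dots,M_{i-1}^\alpha$. It is therefore independent of $M_i^\alpha$, and $H(\Lambda_i^\alpha)\le H(\Lambda_{i+1}^\alpha)$. It follows that
$$H(N_i^1)+H(N_i^2)\le H(\Omega_1)+H(\Omega_2)=H(\Omega\mid\xi)\le H(N_i^1N_i^2).$$
Thus $N_i^1\perp N_i^2$. By (F1) and Observation 5.1(iii), all statements of $\Gamma$ hold.

Let $(X,Z,Y)$ be retained. Take the value of $J$ given by Lemma 7.2(a), and condition on a value of $\Omega$ which occurs with it. Since $J\le\Omega$, the signals in that lemma are now constant. The distribution of $\xi$ is unchanged. The variables $L_1,L_2$ remain independent, because $\Omega$ is a function of the other members of the second list.

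By (F4), $\eta$ and $\xi_Z$ now determine each other. By (F5), $\xi_{YZ}\le L_2$ and $\xi_X\le L_1\xi_Z$. Hence $\xi_X\perp\xi_Y\mid\xi_Z$.

*Sufficiency.* Suppose that all retained triplets are valid for $\xi$, and number the values of $\xi$ by $0,\dots,d-1$. Take the rational solution of Lemma 7.2(b). Adjoin independent pairs $N_i^1,N_i^2$ satisfying (F1), by Observation 5.1(iii). Let $q$ be a common multiple of $d$ and of all denominators of the joint distribution, and realize this distribution on $q^2$ equally likely points.

For any two independent variables $A,B$ of this distribution, exactly $qP(a)\cdot qP(b)$ points have $(A,B)=(a,b)$. So the points can be arranged in a $q\times q$ square in which the row determines $A$ and the column determines $B$. Do this for each pair $(N_i^1,N_i^2)$, and replace these two variables by the row and column numbers in $\mathbb Z_q$. Then (F1) still holds. Do it also for $(\kappa,J)$. This identifies the points with $\mathbb Z_q^2$ in such a way that $\kappa$ is the first coordinate modulo $d$ and $J$ is a function of the second coordinate.

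Now let $\Omega_1,\Omega_2$ and $\Pi_i^\alpha$ be uniform on $\mathbb Z_q$, independent of each other and of $\xi$. Evaluate $\kappa$, the variables of $\Gamma$ and the $N_i^\alpha$ at the point
$$(\Omega_1+\xi,\ \Omega_2).$$
Put $\Pi=(\Pi_i^\alpha)$, $\Lambda_i^\alpha=N_i^\alpha+\Pi_i^\alpha$ and $M_i^\alpha=\Lambda_{i+1}^\alpha-\Lambda_i^\alpha$. Then (F1)–(F3) hold, and the first list is independent.

Let $\Lambda$ be the tuple of all $\Lambda_i^\alpha$ with $i\le r+1$. Its members are independent and uniform, and $\Lambda\perp\xi$. Hence the $\Lambda_1^\alpha$ and $M_i^\alpha$ are mutually independent. Moreover $T\le J\le\Omega$ and $\xi\le\kappa\Omega$.

Let $X,Z,Y$ be the random sets whose characteristic vectors form $T$. Put $\eta_v=\xi_v$ if $v\in Z$, and $\eta_v=*$ otherwise. Put $B=\xi_{YZ}$. Put $A=\xi_X$ if $T$ is retained, and $A=*$ otherwise.

We have $B\perp\Lambda\mid\Omega$. Observation 5.1(iii) gives $L_2$ with $L_2\perp\Lambda$ and $B\le L_2\Omega$, conditionally independent of everything else given $B\Omega$. The assumption on $\xi$ gives $A\perp B\Lambda\mid\eta\Omega$, and hence $A\perp L_2\Lambda\mid\eta\Omega$. The same observation gives $L_1$ with $L_1\perp L_2\Lambda$ and $A\le L_1\eta\Omega$. So the second list is independent.

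The dependencies in (F4) and (F5) which contain no signal are now clear. In each of the others, $\Omega$ tells us whether the conditions attached to its signals hold, the condition for $S_{\rm Loop}$ being here that $T$ is retained. If they all hold, the dependency follows from the definitions of $\eta$, $A$ and $B$. If one fails, its signal equals $\kappa$, and $\kappa\Omega$ determines $\xi$ and $\eta$. □

### 7.4. From a Normal System to Two Graphs

**Lemma 7.4.** *Given a normal system of size $S$ containing the variables $\xi_v$, $v\in V$, one can construct a pair of DAGs of size $O(S)$ with the following properties.*

(a) *The distribution of $(\xi_v)$ in any solution is a margin of the pair.*

(b) *A triplet valid for $(\xi_v)$ in all solutions is valid in all margins of the pair.*

**Proof:**
Split the dependencies so that each has the form $z\le A$ with a single name $z\notin A$. Add a new name $o$ with no statements. For a name $z$ with dependencies $z\le A_1,\dots,z\le A_h$, create vertices $z^1,\dots,z^{2h+4}$, with cyclic superscripts. For a set $A$ of names let $A^1=\{y^1:y\in A\}$. Identify the attribute $v$ with $\xi_v^1$.

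For $\alpha=1,2$ the graph $D_\alpha$ has the following arrows.

1. If $z$ is in list $\alpha$, then $z^\alpha$ has no parents. These vertices are the parents of $o^\alpha$. Every other $z^\alpha$ has the single parent $o^\alpha$.
2. In $D_1$, the parent of $z^3$ is $z^1$, and the parents of $z^{2i+3}$ are $A_i^1$ for $1\le i\le h$. In $D_2$, the parent of $z^k$ is $z^2$ for every even $k>2$.
3. If $k\not\equiv\alpha\pmod2$, then $z^k$ has the single parent $z^{k+1}$.

Both graphs are acyclic and have size $O(S)$.

For (a), take a solution, let $o$ be the tuple of all its variables, and put $z^k=z$ for all $z$ and $k$. In $D_\alpha$ the parentless vertices are independent, and they are all parents of $o^\alpha$. Every remaining vertex is a function of its parents. So the distribution is Markov for both graphs.

For (b), take any distribution which is Markov for both graphs. In one of them $z^k$ has no children and has the single parent $z^{k+1}$. Hence
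$$z^k\ \perp\ \text{all other vertices}\ \mid\ z^{k+1}. \tag{5}$$

Fix $z$. Let $\psi_k$ be the conditional distribution of $z^k$ given all other vertices, regarded as a random variable. By (5), $\psi_k\le z^{k+1}$. Suppose that $\psi_k\le z^l$, where $k\ne l,l+1$. By (5) for $l$,
$$\psi_k=P(z^k\in\cdot\mid z^lz^{l+1})=P(z^k\in\cdot\mid z^{l+1}).$$
So $\psi_k\le z^l$ for every $l\ne k$. Since $z^{k-1}\perp z^{k+1}\mid z^k$, Observation 5.1(ii) gives $\psi_k\le z^k$ as well.

Put $z^*=(\psi_k)_k$. It is a function of each copy of $z$, and each copy is independent of all other vertices given $z^*$. All starred variables are functions of those other vertices. Therefore, given the starred variables, the vertices are mutually independent, and the distribution of $z^k$ depends only on $z^*$.

The starred variables solve the normal system. Those in list $\alpha$ are functions of distinct parentless vertices of $D_\alpha$, so they are independent. For a dependency $z\le A_i$, the Markov property of $D_1$ gives $z^{2i+3}\perp z^1\mid A_i^1$, and so $z^*\le A_i^1$. Together with $z^*\perp A_i^1\mid A_i^*$, this gives $z^*\le A_i^*$.

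Let $(X,Z,Y)$ be valid in all solutions. It is then valid for $(\xi_v^*)$. The marginal probability of the vertices in $XYZ$ equals the marginal probability of their starred variables, multiplied by one factor for each vertex. It is therefore the product of a function of $XZ$ and a function of $YZ$. So the triplet is valid in the margin. □

Apply Lemma 7.4 to the normal system of Lemma 7.3. By (a), every distribution in which the retained triplets are valid is a margin of the resulting pair. By (b), these triplets are valid in every margin. The size is $O(n+s)$, and the rules, the systems and the graphs are all written down from $n$ and $a$ in polynomial time. This proves Theorem 3.2. □
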